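# Random Averaging Accelerates SODA Without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pethick, Xie, Machacek and Cevher prove that their SODA framework converges on smooth convex problems, and they leave weaker assumptions open. We show that drawing SODA's averaging parameter at random gives the optimal rate $O(L/n^2+\sigma/\sqrt n)$ on star-convex and quasar-convex objectives. The result holds in any norm and under constraints, with one stochastic gradient per step and no line search. We also prove that the randomness is necessary. For every $\varepsilon>0$, every deterministic method that queries only gradients has worst-case error $\Omega(n^{-1-\varepsilon})$ on smooth star-convex functions, even without noise.

## 1 Introduction

SODA [1] describes optimizers such as Muon, Lion and NAdam by two averages, one of gradients and one of iterates, joined by a mirror map. Its main guarantee [1, Cor. 4.6] concerns a convex $L$-smooth objective and a $\mu$-strongly convex regularizer. After $n$ steps the expected error is

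$$O\Big(\frac{(\rho+1)LR_\star}{\mu n}+\frac{\sigma\sqrt{R_\star}}{\sqrt{\mu n}}\Big),\tag{1}$$

where $R_\star$ is the regularizer gap at a solution and $\rho,\sigma$ describe the noise. A second schedule replaces $1/n$ by $1/n^2$ [1, Cor. B.6].

Convexity plays two roles in these proofs. The first is to compare an iterate with *the solution*, and star-convexity suffices for this. The second is to compare *consecutive iterates*, about which star-convexity says nothing. Accelerated methods for star-convex functions usually recover the second comparison by a line search on exact function values, which a stochastic gradient oracle does not provide. We therefore ask:

> *Can SODA keep its accelerated rate without convexity, and what must change in its schedule?*

We show that the iterate average must become random.

**Table 1.** Accelerated guarantees. The last column is the smooth term after $n$ queries.

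| Reference | Objective | Norm | Constraints | Oracle | Rate |
|---|---|---|---|---|---|
| SODA [1] | convex | any | ✓ | stochastic gradients | $O(n^{-2})$ |
| [3] | quasar-convex | Euclidean | ✗ | exact values and gradients | $\tilde O(n^{-2})$ |
| [4] | star-convex | any | ✗ | exact values and gradients | $\tilde O(n^{-2})$ |
| [5] | quasar-convex | Euclidean | ✓ | exact values and gradients | $\tilde O(n^{-2})$ |
| [7] | quasar-convex | Euclidean | ✗ | exact gradients | $O(n^{-2})$ |
| **Theorem 4.6** | quasar-convex | any | ✓ | stochastic gradients | $O(n^{-2})$ |

**Contributions.**

(i) *Acceleration without convexity.* A randomized instance of SODA improves (1) under weaker assumptions, and attains the optimal convex rate under bounded variance (Theorem 4.6).

(ii) *General geometry, with no horizon.* The same scheme handles uniformly convex regularizers, Hölder gradients and heavy-tailed noise at every iteration (Theorem 4.7).

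(iii) *Necessity of randomness.* No deterministic gradient method improves the exponent of gradient descent on smooth star-convex functions (Theorem 4.8). This covers every deterministic SODA schedule, including adaptive ones.

**Limitations.** This work is theoretical, and we make no claim about training performance.

## 2 Preliminaries

We minimize $f$ over $\mathcal X=\operatorname{dom}h$, where $h$ is a proper closed convex function on a finite-dimensional space with norm $\|\cdot\|$. The objective is continuously differentiable near $\mathcal X$ and has a minimizer $x^\star$ in $\mathcal X$. Write $f^\star=f(x^\star)$, and let $R>0$ be an upper bound on $R_\star=h(x^\star)-\inf h$.

**Regularizers.** For $p\ge2$, we call $h$ *$(p,\mu)$-uniformly convex* if

$$h(y)\ge h(x)+\langle v,y-x\rangle+\tfrac\mu p\|y-x\|^p\qquad\text{for all }x,y\text{ and }v\in\partial h(x).$$

Strong convexity is the case $p=2$. The minimizer $z^0$ of $h$ satisfies $\|z^0-x^\star\|\le D:=(pR/\mu)^{1/p}$.

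**Quasar-convexity.** For $\kappa\in(0,1]$, we call $f$ *$\kappa$-quasar-convex* [3, 9] if

$$\kappa\,(f(x)-f^\star)\le\langle\nabla f(x),x-x^\star\rangle\qquad\text{for all }x\in\mathcal X.\tag{2}$$

The case $\kappa=1$ is *star-convexity*, which every convex function satisfies. Nonconvex examples arise in learning linear dynamical systems [9] and generalized linear models [7].

## 3 Method

Start from $m^0=0$ and $x^0=y^0=z^0$. Given a stochastic gradient $g^k$ at $y^k$, SODA [1] computes

$$\begin{aligned}
m^{k+1}&=(1-\alpha_k)m^k+\alpha_kg^k,&\bar m^{k+1}&=(1-\bar\alpha_k)m^{k+1}+\bar\alpha_kg^k,\\
z^{k+1}&\in\partial h^*(-\gamma_k\bar m^{k+1}),\\
x^{k+1}&=(1-\lambda_k)x^k+\lambda_kz^{k+1},&y^{k+1}&=(1-\bar\lambda_k)x^{k+1}+\bar\lambda_kz^{k+1}.
\end{aligned}$$

We use the weights $a_k=2+\kappa(k-1)$, their sums $S_k=a_0+\dots+a_k$, and stepsizes $\eta_k>0$. After observing $g^k$, draw a fresh $U_k$ uniformly from $[0,1]$ and set

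$$\alpha_k=\frac{a_k}{S_k},\quad\bar\alpha_k=0,\quad\gamma_k=\eta_kS_k,\quad\bar\lambda_k=\frac2{a_{k+2}},\quad\lambda_k=1-\frac{1-\bar\lambda_{k-1}}{1-\bar\lambda_k}\,U_k^{2/a_k}.\tag{3}$$

Here $\bar\lambda_{-1}=1$. The output sequence is

$$\hat x^{k+1}=(1-\bar\lambda_{k-1})x^k+\bar\lambda_{k-1}z^{k+1}.$$

Since $\bar\lambda_k$ decreases, $\lambda_k\in[0,1]$. So (3) is an instance of SODA, and all its points stay in $\mathcal X$.

### 3.1 Special Cases

**Star-convex objectives.** For $\kappa=1$ we have $\alpha_k=\mathbb E\lambda_k=2/(k+2)$ and $\bar\lambda_k=2/(k+3)$. Replacing $\lambda_k$ by its mean gives classical accelerated dual averaging [10].

**The $1/k$ weight decay.** The wrapper of [1] uses $\bar\lambda_k=0$ and $\lambda_k=1/(k+2)$. Its random counterpart is $\lambda_k\sim\mathrm{Beta}(1,k+1)$, which has the same mean. For star-convex $f$, adding Lemma A.2 with $\theta=k$ to (2) and summing gives

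$$n\,\mathbb E[f(x^{n-1})-f^\star]\le\mathbb E\sum_{k<n}\langle g^k,z^k-x^\star\rangle .$$

Any regret bound for $z^k$ therefore still controls the last iterate.

### 3.2 Related Work

**Iterate averaging.** The convex analysis of SODA builds on the online-to-batch conversions of [11, 12]. Pethick [2] extends it to uniformly convex regularizers, Hölder gradients and heavy tails, with a convex objective and a known horizon.

**Acceleration beyond convexity.** Hinder, Sidford and Sohoni [3] accelerate quasar-convex minimization with a binary search. Lezane, Langer and Koolen [4] treat general norms. Martínez-Rubio [5] treats Euclidean constraints by an inexact proximal point method. All three use function values and lose logarithmic factors.

**Randomized steps.** The closest idea to our upper bound is the continuized method of Even et al. [6]. Wang and Wibisono [7] showed that it accelerates unconstrained Euclidean quasar-convex problems. Random scaling also turns function differences into expected inner products in [13, 14].

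Lemma A.2 is a version of this device, and we add two things to it. The Beta law keeps the weights deterministic, so the bound holds at a fixed iteration with no random clock. The primal extrapolation reserves enough weight on $z^k$ to exchange it for $z^{k+1}$ inside $\mathcal X$, which permits constraints and general norms.

**Lower bounds.** Chewi, Bubeck and Salim [8] separate deterministic from randomized gradient methods for finding stationary points in one dimension. We know of no earlier separation for star-convex minimization. Our proof uses the resisting oracle technique [15], together with a multiscale construction that revises unobserved function values.

## 4 Analysis

Let $\mathcal F_{k-1}$ be generated by $g^0,U_0,\dots,g^{k-1},U_{k-1}$, and let $\zeta^k=g^k-\nabla f(y^k)$.

**Assumption 4.1 (Quasar-convex).** Inequality (2) holds.

**Assumption 4.2 (Smooth).** $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ on $\mathcal X$.

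**Assumption 4.3 (Unbiased).** $\mathbb E[\zeta^k\mid\mathcal F_{k-1}]=0$.

**Assumption 4.4 (Noise).** For some $\rho,\sigma\ge0$, and with $y^{-1}:=x^\star$,

$$\mathbb E\|\zeta^k\|_*^2\le\rho\,\mathbb E\|\nabla f(y^k)-\nabla f(y^{k-1})\|_*^2+\sigma^2 .$$

*Remark 4.5.* Bounded variance is the case $\rho=0$. In [1] the same right-hand side bounds $\mathbb E\|g^k-g^{k-1}\|_*^2$. That condition implies ours with $(4\rho,4\sigma^2)$, because $\zeta^k$ is $g^k-g^{k-1}$ minus its conditional mean. If it holds for every sequence of query points, then repeating a point and applying Jensen's inequality gives ours with $\rho=0$.

**Theorem 4.6 (Acceleration without convexity).** *Suppose Assumptions 4.1–4.4 hold and $h$ is $\mu$-strongly convex. Given $n\ge1$, run (3) with $\eta_k\equiv\eta$, where*

$$\frac1\eta=\frac{(4+30\sqrt{\rho n})L}{\mu}+\frac{\sigma a_{n-1}\sqrt n}{\sqrt{\mu R}} .$$

*Then*

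$$\mathbb E[f(\hat x^n)-f^\star]\le\frac{20LR}{\mu\kappa^2n^2}+\frac{150\sqrt\rho\,LR}{\mu\kappa^2n^{3/2}}+\frac{5\sigma\sqrt R}{\kappa\sqrt{\mu n}} .$$

**Consequences.** With $\kappa=1$ and $R=R_\star$, this improves (1) for every $\rho$ and does not need convexity. With $\rho=0$ it also matches the accelerated bound [1, Cor. B.6]. That rate is optimal already for convex Euclidean problems [15, 16].

**Beyond strong convexity.** The next result removes convexity and the known horizon from the rates of [2], under a bounded noise moment. It covers the $\ell_p$ and Schatten-$p$ regularizers studied there.

**Theorem 4.7 (General geometry).** *Suppose Assumptions 4.1 and 4.3 hold and $h$ is $(p,\mu)$-uniformly convex. Suppose also that $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|^{s-1}$ on $\mathcal X$ for some $s\in(1,2]$, and that $\mathbb E\|\zeta^k\|_*^q\le\sigma^q$ for $q=p/(p-1)$. Run (3) with $\eta_k=R/B_k$, where*

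$$B_k=LD^sa_{k+2}^{2-s}(k+2)^{1-s/p}+\sigma Da_{k+1}(k+2)^{1-1/p}.$$

*Then, for every $n\ge1$,*

$$\mathbb E[f(\hat x^n)-f^\star]\le\frac{48LD^s}{\kappa^sn^{s-1+s/p}}+\frac{16\sigma D}{\kappa n^{1/p}} .$$

**Necessity of randomness.** A *deterministic gradient method* chooses each query, and its output, as an arbitrary function of the exact gradients seen so far.

**Theorem 4.8 (No deterministic acceleration).** *For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. Let $L,D>0$, $n\ge1$ and $d\ge C_\varepsilon n$. For every deterministic gradient method making $n$ queries in Euclidean $\mathbb R^d$, there is an $L$-smooth $f$, star-convex about a minimizer of norm at most $D$, on which the output $\hat x$ satisfies*

$$f(\hat x)-f^\star\ge c_\varepsilon\,LD^2/n^{1+\varepsilon}.$$

Gradient descent attains $O(LD^2/n)$ on this class (see [3]). With gradients alone, the best exponent is thus $1$ for deterministic methods and $2$ for randomized ones.

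**Limitations.** The upper bounds hold in expectation, and the schedules use the problem constants. Indicator regularizers are not covered. If $f$ is convex and the noise condition of [1] holds only along the trajectory, the term $(\rho+1)/n^2$ in [1, Cor. B.6] can be smaller than our $\sqrt\rho/n^{3/2}$.

## 5 Conclusion

One random scalar per step replaces the use of convexity between SODA iterates, and no deterministic gradient method can do the same. It remains open whether the loss $n^\varepsilon$ in Theorem 4.8 can be removed.

## References

1. T. Pethick, W. Xie, R. Machacek, V. Cevher. Optimistic dual averaging unifies modern optimizers. arXiv:2605.11172, 2026.
2. T. Pethick. When to use what Schatten-$p$ norm in deep learning? arXiv:2606.15268, 2026.
3. O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. COLT, 2020.
4. C. Lezane, S. Langer, W. Koolen. Accelerated mirror descent for non-Euclidean star-convex functions. Preprint, 2024.
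5. D. Martínez-Rubio. Smooth quasar-convex optimization with constraints. Preprint, 2025.
6. M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. NeurIPS, 2021.
7. J.-K. Wang, A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. ICLR, 2023.
8. S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT, 2023.
9. M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. JMLR, 2018.
10. P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
11. A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
12. A. Defazio et al. The road less scheduled. NeurIPS, 2024.
13. A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
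14. Q. Zhang, A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML, 2024.
15. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
16. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## Appendix A: Upper bounds

We first bound the regret and then convert it into a bound on the objective. We work with general $p$ and $s$; Theorem 4.6 has $p=s=2$.

All expectations below are finite, by induction on $k$. Indeed, gradients with finite $q$-th moments give iterates with finite $p$-th moments by uniform convexity, and $\nabla f$ grows at most linearly.

Put $A_k=a_ka_{k+1}/2$ and $\Delta^k=z^{k+1}-z^k$. The weights satisfy

$$A_0=a_0,\qquad A_k-A_{k-1}=\kappa a_k,\qquad A_k\bar\lambda_{k-1}=a_k,\qquad a_{n-1}\ge\max\{1,\kappa n\}.$$

The updates give $z^{k+1}-y^{k+1}=(1-\bar\lambda_k)(1-\lambda_k)(z^{k+1}-x^k)$. With (3) and the definition of $\hat x^{k+1}$, we obtain

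$$\hat x^{k+1}=y^k+\bar\lambda_{k-1}\Delta^k,\qquad y^{k+1}=z^{k+1}+U_k^{2/a_k}(\hat x^{k+1}-z^{k+1}).\tag{4}$$

The first lemma is standard.

**Lemma A.1 (Dual averaging regret).** *If $\eta_{-1}\ge\eta_0\ge\cdots$, then*

$$\sum_{k<n}a_k\langle g^k,z^{k+1}-x^\star\rangle\le\frac{R}{\eta_{n-1}}-\frac{\mu\|z^n-x^\star\|^p}{p\eta_{n-1}}-\sum_{k<n}\frac{\mu\|\Delta^k\|^p}{p\eta_{k-1}} .$$

*Proof.* Normalize $\inf h=0$. For $k\ge-1$, the point $z^{k+1}$ minimizes $\psi_k(x)=\sum_{i\le k}a_i\langle g^i,x\rangle+h(x)/\eta_k$. Uniform convexity and $h\ge0$ give

$$\psi_k(z^{k+1})\ge\psi_{k-1}(z^k)+\frac{\mu\|\Delta^k\|^p}{p\eta_{k-1}}+a_k\langle g^k,z^{k+1}\rangle .$$

Sum over $k$, and use $\psi_{n-1}(x^\star)\ge\psi_{n-1}(z^n)+\mu\|z^n-x^\star\|^p/(p\eta_{n-1})$. ∎

**Lemma A.2 (Random averaging).** *Fix $x,z\in\mathcal X$ and $\theta>0$. Let $U$ be uniform on $[0,1]$ and let $y=z+U^{1/\theta}(x-z)$. Then*

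$$\theta\,\mathbb E[f(y)-f(x)]=\mathbb E\langle\nabla f(y),z-y\rangle .$$

*Proof.* Let $\varphi(v)=f(z+v(x-z))$. The variable $V=U^{1/\theta}$ has density $\theta v^{\theta-1}$. Integrating $(v^\theta\varphi(v))'$ over $[0,1]$ gives $\varphi(1)=\mathbb E\varphi(V)+\theta^{-1}\mathbb E[V\varphi'(V)]$. Finally, $V\varphi'(V)=\langle\nabla f(y),y-z\rangle$. ∎

**Lemma A.3 (Online-to-batch without convexity).** *For every $n\ge1$,*

$$A_{n-1}\mathbb E[f(\hat x^n)-f^\star]\le\frac{2LD^s}s+\sum_{k<n}\mathbb E\Big[a_k\langle\nabla f(y^k),z^{k+1}-x^\star\rangle+La_{k+1}^{2-s}\|\Delta^k\|^s\Big].$$

*Proof.* For $k\ge1$, condition on $(\hat x^k,z^k)$. By (4), Lemma A.2 applies with $\theta=a_{k-1}/2=A_{k-1}/a_k$. Together with (2) it gives

$$\begin{aligned}\mathbb E\big[A_k(f(y^k)-f^\star)-A_{k-1}(f(\hat x^k)-f^\star)\big]&=a_k\mathbb E\big[\kappa(f(y^k)-f^\star)+\langle\nabla f(y^k),z^k-y^k\rangle\big]\\&\le a_k\mathbb E\langle\nabla f(y^k),z^k-x^\star\rangle .\end{aligned}$$

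For $k=0$, smoothness and $A_0=a_0\le2$ give

$$A_0(f(y^0)-f^\star)\le a_0\langle\nabla f(y^0),z^0-x^\star\rangle+2LD^s/s .$$

For every $k\ge0$, smoothness and (4) give

$$A_k(f(\hat x^{k+1})-f(y^k))\le a_k\langle\nabla f(y^k),\Delta^k\rangle+\tfrac LsA_k\bar\lambda_{k-1}^s\|\Delta^k\|^s .$$

Here $A_k\bar\lambda_{k-1}^s/s\le(2^{s-1}/s)a_{k+1}^{2-s}\le a_{k+1}^{2-s}$. Add these inequalities over $k<n$. ∎

Substitute $\nabla f(y^k)=g^k-\zeta^k$ and use $\mathbb E\langle\zeta^k,z^k-x^\star\rangle=0$. Lemmas A.1 and A.3 then give, for every $m\ge1$,

$$\begin{aligned}&A_{m-1}\mathbb E[f(\hat x^m)-f^\star]+\frac{\mu\,\mathbb E\|z^m-x^\star\|^p}{p\eta_{m-1}}\\&\quad\le\frac R{\eta_{m-1}}+\frac{2LD^s}s+\sum_{k<m}\mathbb E\Big[La_{k+1}^{2-s}\|\Delta^k\|^s+a_k\|\zeta^k\|_*\|\Delta^k\|-\frac{\mu\|\Delta^k\|^p}{p\eta_{k-1}}\Big].\end{aligned}\tag{5}$$

### A.1 Proof of Theorem 4.6

Here $D^2=2R/\mu$ and $L\le\mu/(4\eta)$. By Young's inequality, (5) becomes

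$$A_{m-1}\mathbb E[f(\hat x^m)-f^\star]+\frac\mu{2\eta}\mathbb E\|z^m-x^\star\|^2\le\frac{3R}{2\eta}+\frac\eta\mu\sum_{k<m}a_k^2\,\mathbb E\|\zeta^k\|_*^2 .\tag{6}$$

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We prove by induction on $m\le n$ that $\|z^m-x^\star\|_{L^2}\le2D$. This holds for $m=0$, so suppose it holds for all indices below $m$.

Each $\lambda_k$ is independent of $(x^k,z^{k+1})$. By convexity of the squared norm, the same bound therefore holds for $x^k$ and $\hat x^k$ with $k<m$. For $1\le k<m$, (4) gives

$$y^k-y^{k-1}=\tfrac2{a_k}(z^k-z^{k-1})+(1-V)(z^k-\hat x^k),\qquad V=U_{k-1}^{1/\theta},\quad\theta=a_{k-1}/2 .$$

The variable $V$ is independent of $(z^k,\hat x^k)$, and $\mathbb E(1-V)^2=2/((1+\theta)(2+\theta))\le8/a_k^2$. Hence

$$a_k\|y^k-y^{k-1}\|_{L^2}\le4D(2+\sqrt8)\le20D .$$

The bound $20D$ also holds for $k=0$. Assumption 4.4 and the choice of $\eta$ now give

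$$\sum_{k<m}a_k^2\,\mathbb E\|\zeta^k\|_*^2\le n\big(\sigma^2a_{n-1}^2+800\rho L^2R/\mu\big)\le\mu R/\eta^2 .$$

So the right side of (6) is at most $5R/(2\eta)$. This gives $\mathbb E\|z^m-x^\star\|^2\le5R/\mu\le4D^2$ and closes the induction.

At $m=n$ we get $\mathbb E[f(\hat x^n)-f^\star]\le5R/(\eta a_{n-1}a_n)$. Substitute $\eta$ and use $a_n\ge a_{n-1}\ge\kappa n$. ∎

### A.2 Proof of Theorem 4.7

The sequence $B_k$, $k\ge-1$, is nondecreasing. With $t=\|\Delta^k\|/D$, the negative term in (5) equals $B_{k-1}t^p$. Young's inequality gives

$$t^s\le(1-\tfrac sp)(k+1)^{-s/p}+(k+1)^{1-s/p}t^p,$$

$$\|\zeta^k\|_*\,t\le\frac{\|\zeta^k\|_*^q}{q\sigma^{q-1}}(k+1)^{-1/p}+\sigma(k+1)^{1-1/p}t^p .$$

The second line is not needed if $\sigma=0$. After substitution in (5), the terms in $t^p$ cancel.

Since $(1-r)\sum_{k=1}^nk^{-r}\le n^{1-r}$ for $r\in[0,1]$, what remains of the sum is at most $B_{n-1}$. Also $LD^s\le B_{n-1}$. Thus $A_{n-1}\mathbb E[f(\hat x^n)-f^\star]\le4B_{n-1}$. The claim follows from $a_{n+1}\le3a_{n-1}$, $n+1\le2n$ and $a_n\ge a_{n-1}\ge\kappa n$. ∎

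## Appendix B: Lower bound

Gradients at $M$ points along a path of length $\ell$ determine the change in function value only to order $\ell^2/M$. Our adversary uses this freedom at several scales. It repeatedly replaces its function by one that keeps all past gradients but has lost the progress in value. We first build a nonsmooth function, and smooth it at the end.

All norms are Euclidean. Call $F$ *$C$-regular* on an open convex set if it is $C$-Lipschitz and $F+\frac C2\|\cdot\|^2$ is convex. This is a local property. For such $F$, the Fréchet subgradients $g\in\partial F(p)$ are exactly the vectors with

$$F(u)\ge F(p)+\langle g,u-p\rangle-\tfrac C2\|u-p\|^2\quad\text{for all }u .$$

Let $F$ be $C$-regular with $C\ge1$. Differentiating twice along lines, in the sense of distributions, gives two rules:

- If $F\ge1/2$, then $\log F$ is $O(C^2)$-regular.
- If $|F|\le3$, $0\le\theta\le1$, $\|\nabla\theta\|\le1$ and $\nabla\theta$ is $2$-Lipschitz, then $\theta F$ is $O(C)$-regular.

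The function $\log_+\|u\|:=\log\max\{1,\|u\|\}$ is $4$-regular. Define the radial slope

$$\mathsf rF(u)=\lim_{\tau\uparrow1}\frac{F(u)-F(\tau u)}{1-\tau}.$$

Every $g\in\partial F(u)$ satisfies $\langle g,u\rangle\ge\mathsf rF(u)$.

### B.1 Interpolation

**Lemma B.1 (Resetting values).** *Let $F$ be $C$-regular with $C\ge1$, and let $g_s\in\partial F(p_s)$ for $s=1,\dots,M$. Suppose $F(p_s)-F(p_t)\le\beta+\xi\|p_s-p_t\|$ for all $s,t$. Let the numbers $\psi_s$ satisfy $|\psi_s-\psi_t|\le\xi\|p_s-p_t\|$. Then there are $f_s\in[\psi_s,\psi_s+\beta+2\xi^2M]$ with*

$$f_t\ge f_s+\langle g_s,p_t-p_s\rangle-C\|p_t-p_s\|^2\quad\text{for all }s,t .$$

*Proof.* Let $d(s,t)$ be the shortest-path distance in the complete graph with edge lengths $\frac C2\|p_s-p_t\|^2$. By Cauchy–Schwarz, $d(s,t)\ge\|p_s-p_t\|^2/(2M)$. Set

$$f_s=F(p_s)+\max_t\,[\psi_t-F(p_t)-d(s,t)] .$$

Taking $t=s$ gives $f_s\ge\psi_s$. Also $f_s-\psi_s\le\beta+\max_x(2\xi x-x^2/(2M))=\beta+2\xi^2M$.

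The triangle inequality for $d$ gives $f_t-F(p_t)\ge f_s-F(p_s)-\frac C2\|p_t-p_s\|^2$. Add the subgradient inequality for $F$. ∎

**Lemma B.2 (Star-convex extension).** *Let $\ell,C\ge1$ and $C'\ge6C$. Let finitely many points $p_s$ have last coordinate $4\ell$ and norm at most $5\ell$. Suppose $\phi_s\in[0,2]$, $\|v_s\|\le C$, $\langle v_s,p_s\rangle\ge\phi_s$, and*

$$\phi_t\ge\phi_s+\langle v_s,p_t-p_s\rangle-C\|p_t-p_s\|^2\quad\text{for all }s,t .$$

*Then there is a $3C'$-regular $\Psi\ge0$ on the whole space such that:*

1. *$\Psi(\tau u)\le\tau\Psi(u)$ for $\tau\in[0,1]$, and $\Psi(u)=0$ for $\|u\|\le3\ell$;*
2. *$\Psi(u)\le\|u\|\max_s\big(\phi_s+C^2/(4C')\big)/(\|p_s\|-1)$;*
3. *$\Psi(p_s)=\phi_s$ and $v_s\in\partial\Psi(p_s)$.*

*Proof.* Define

$$q_s(u)=\phi_s+\langle v_s,u-p_s\rangle-C'\|u-p_s\|^2,\qquad\Psi(u)=\sup_{s,\ 0<\tau\le1}\frac{\max\{0,q_s(\tau u)\}}\tau .$$

The function $\max\{0,q_s\}$ vanishes outside the unit ball around $p_s$. It is $3C'$-regular and at most $\phi_s+C^2/(4C')$. Rescaling with $\tau\le1$ and taking suprema preserve regularity. Items 1 and 2 follow directly from the formula.

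For item 3, put $u=\tau p_t$. The hypotheses give

$$\begin{aligned}\phi_s+\langle v_s,u-p_s\rangle&=\tau\big[\phi_s+\langle v_s,p_t-p_s\rangle\big]+(1-\tau)\big[\phi_s-\langle v_s,p_s\rangle\big]\\&\le\tau\phi_t+C\|p_t-p_s\|^2 .\end{aligned}$$

The last coordinate shows that $\|u-p_s\|\ge4\ell(1-\tau)$. Therefore

$$\|p_t-p_s\|\le\|u-p_s\|+5\ell(1-\tau)\le\tfrac94\|u-p_s\| .$$

Since $(9/4)^2<6$, we get $q_s(\tau p_t)\le\tau\phi_t$. Thus $\Psi(p_t)=\phi_t$, and $q_t$ touches $\Psi$ from below at $p_t$. ∎

### B.2 The adversary

Fix integers $J\ge1$ and $K\ge4000J$, and put

$$\delta=\frac1{3J},\qquad\ell_j=K^2(17K)^{j/2},\qquad w_j=\ell_j/K .$$

Lemma B.3 defines constants $4\le C_0\le\dots\le C_J$ that depend only on $J$. Set $\Lambda=36C_J$.

**States.** A state of dimension $m$ consists of:

- side lengths $c_1,\dots,c_m\ge4\ell_0$, which define the boxes $Q=\prod_i[-c_i,c_i]$ and $\Omega=\prod_i(-2c_i,2c_i)$;
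- a $\Lambda/2$-regular function $F$ on $\Omega$ with $\mathsf rF(u)\ge1$ whenever $\|u\|>1$;
- records $(p_s,g_s)$ with $p_s\in Q$, $g_s\in\partial F(p_s)$ and $\langle g_s,p_s\rangle\ge1$.

Sets on which $F$ is considered are understood to be intersected with $\Omega$. The state is *clean at radius $r$ with constant $b$* if $F=\log_+\|u\|+b$ on $\{\|u\|<r\}$ and no recorded point lies there.

To *append* a side $c$ is to add a coordinate in which all past queries and recorded points equal $c$, and all $g_s$ equal $0$. Existing functions ignore the new coordinate. Write $|u|_m$ for the norm of the first $m$ coordinates.

**Queries.** A query is a vector $q\in\mathbb R^m$ with $q_m=c_m$; Section B.3 enforces this restriction. The adversary computes

$$p=\operatorname*{argmin}_{u\in Q}\ F(u)+\tfrac\Lambda2\|u-q\|^2$$

and answers $\Lambda(q-p)$. By optimality,

$$\Lambda(q-p)=g+\nu,\qquad g\in\partial F(p),\quad\nu\text{ normal to }Q\text{ at }p .\tag{7}$$

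It records $(p,g)$. Either $|p_m|=c_m$ or $\nu_m=0$, and $\|g\|\le\Lambda/2$. So $|p_m|\ge c_m-\frac12>2\ell_0$. In particular $\|p\|>1$, and hence $\langle g,p\rangle\ge1$.

**Lemma B.3 (Blocks).** *Let $0\le j\le J$ and $r\in[\ell_j+w_j,2\ell_j]$. Start from a state of dimension $m$ with function $F$, clean at radius $r$ with constant $b$. The adversary can answer $K^j$ queries, appending at least one side after each, and reach a state that is clean at radius $r-w_j$ with constant $b-3$. Moreover:*

*(a) The appended sides have squared sum at most $17\ell_j^2$. The last is $4\ell_j$ and is appended after all the queries.*

*(b) The new function is $F'=(1-\theta)F+\theta(H+b-3)$, where $0\le H-\log_+\|u\|\le j\delta$ and $\theta=\vartheta(|u|_m)$. The cutoff $\vartheta$ is nonincreasing, equals $1$ up to $r-3w_j/4$, vanishes from $r-w_j/4$ on, and has $|\vartheta'|\le4/w_j$.*

*(c) $F'$ is $C_j$-regular on the cylinder $Z=\{|u|_m<r\}$.*

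*Proof.* We use induction on $j$, and write $\ell=\ell_j$ and $w=w_j$.

For $j=0$, answer one query. Its recorded point lies outside $Z$. Append $4\ell$, put $H=\log_+\|u\|$, and go to Step 3. Now let $j\ge1$.

*Step 1: run $K$ smaller blocks.* Write $\ell'=\ell_{j-1}$ and $w'=w_{j-1}$. Apply the induction hypothesis with the radii $r_i=2\ell'-(i-1)w'$ for $i=1,\dots,K$. Let $m_i,F_i,\theta_i$ be the resulting dimensions, functions and cutoffs, with $m_0=m$ and $F_0=F$. Then append $4\ell$.

Since $17K\ell'^2=\ell^2$, (a) holds. By (b), (c) and locality, $F_K$ is $C_{j-1}$-regular on $Z$. It equals $F$ where $|u|_m\ge2\ell'$.

We compare $F_K$ with a function of small slope. Set $\bar F_0=\log\max\{|u|_m,\ell'\}+b$ and

$$\bar F_i=(1-\theta_i)\bar F_{i-1}+\theta_i\big(\log\max\{|u|_{m_i},\ell'\}+b-3i\big).$$

If $\theta_i<1$, then $|u|_{m_{i-1}}\ge\ell'$. Both $F_i$ and $\bar F_i$ are formed by the same convex combinations, so induction on $i$ gives

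$$0\le F_i-\bar F_i\le(j-1)\delta\quad\text{on }Z\cap\{|u|_{m_i}\ge\ell'\}.\tag{8}$$

Consider the shell $r_i-w'<|u|_{m_{i-1}}<r_i$. There $\bar F_{i-1}=\log|u|_{m_{i-1}}+b-3(i-1)$, since $\theta_{i-1}=1$ when $i>1$. By (a) for the smaller block, $\ell'\le|u|_{m_{i-1}}\le|u|_{m_i}\le9\ell'$ on the shell. The two functions being mixed therefore differ by at most $3$. So the slope of $\bar F_i$ on the shell is at most

$$1/\ell'+12/w'\le\xi:=13K/\ell' .$$

Off the shell, $\theta_i$ is locally $0$ or locally $1$. By induction, $\bar F_K$ is $\xi$-Lipschitz.

At most $K^j$ records lie in $Z$. Each has coordinate $m_K$ equal to $4\ell'$, so (8) applies to it. Lemma B.1 thus applies to $F_K$ and these records, with $C=C_{j-1}$, $\beta=(j-1)\delta$ and

$$2\xi^2M\le338/K\le\delta/3 .\tag{9}$$

Each of these points has last coordinate $4\ell$ and squared norm at most $4\ell^2+17\ell^2<25\ell^2$.

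*Step 2: replace the function inside $Z$.* Apply Lemma B.1 with $\psi_s=\log(\|p_s\|/(4\ell))$, and put $\phi_s=e^{f_s}$ and $v_s=\phi_sg_s$. Then $1\le\phi_s\le\frac54e^{1/3}<2$ and $\langle v_s,p_s\rangle\ge\phi_s$.

Since $\phi_t\ge\phi_s(1+f_t-f_s)$, Lemma B.2 applies with $C=2C_{j-1}$ and $C'=\max\{6C,C^2/\delta\}$. If $Z$ holds no records, take $\Psi=0$. Define

$$H(u)=\log\max\{1,\|u\|,4\ell\,\Psi(u)\}.$$

This function has the following properties.

- By item 1, $H=\log_+\|u\|$ for $\|u\|\le3\ell$, and $\mathsf rH\ge1$ for $\|u\|>1$.
- By item 2 and (9), $0\le H-\log_+\|u\|\le(j-1)\delta+\frac\delta3+\frac\delta4+\log\frac{4\ell}{4\ell-1}\le j\delta$.
- By item 3 and $4\ell\phi_s\ge\|p_s\|$, we have $g_s\in\partial H(p_s)$ for every record in $Z$.
- $H$ is regular with a constant depending only on $C_{j-1}$ and $J$. On $\|u\|<3\ell$ this follows from the first property. On $\|u\|>2\ell$, apply the logarithm rule to $\max\{\|u\|/(4\ell),\Psi\}\ge\frac12$.

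*Step 3: glue.* Let $T\subset\mathbb R$ consist of the complement of $(r-3w/4,r-w/4)$, together with the radii $|p_s|_m$ of the records in $Z$. Take $-\vartheta'$ proportional to

$$\min\{1,\ 8(K^j+1)\operatorname{dist}(\cdot,T)/w\},$$

normalized so that $\vartheta$ falls from $1$ to $0$. The displayed function has integral at least $w/4$. Hence $|\vartheta'|\le4/w$, and $\vartheta'$ has Lipschitz constant at most $32(K^j+1)/w^2\le1$. Also $\nabla\theta$ vanishes at every recorded point. Define $F'$ by (b).

Off the shell $r-w<|u|_m<r$, the function $F'$ locally equals $F$ or $H+b-3$. On the shell,

$$F'=\log|u|_m+b+\theta G,\qquad G=H-3-\log|u|_m .$$

There $\ell\le|u|_m\le\|u\|\le9\ell$, so $-3\le G\le\log9+\frac13-3<0$.

The product rule gives (c), with $C_j$ depending only on $C_{j-1}$ and $J$, and with $C_0$ absolute. By locality, $F'$ is $\Lambda/2$-regular on $\Omega$.

On the shell,

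$$\mathsf rF'=(1-\theta)+\theta\,\mathsf rH+\vartheta'(|u|_m)\,|u|_m\,G\ge1,$$

because $\vartheta'\le0$ and $G<0$. Off the shell, the radial condition is inherited from $F$ or $H$.

It remains to check the records.

- Near a record outside $Z$, the function has not changed during the block.
- For a record with $|p_s|_m\le r-w$, we have $g_s\in\partial H(p_s)=\partial F'(p_s)$.
- For a record in the shell, the function before gluing was $\log|u|_m+b$ nearby, so $g_s$ is its gradient. Since $g_s\in\partial H(p_s)$, we get $0\in\partial G(p_s)$. With $\theta\ge0$ and $\nabla\theta(p_s)=0$, this gives $0\in\partial(\theta G)(p_s)$, and so $g_s\in\partial F'(p_s)$.

Finally, $F'=\log_+\|u\|+b-3$ on $\{\|u\|<r-w\}$, and every record has last coordinate $4\ell$. So the new state is clean. ∎

### B.3 Proof of Theorem 4.8

Take $J=\lceil4/\varepsilon\rceil$, $K=\max\{4000J,\lceil(n+1)^{1/J}\rceil\}$ and $N=K^J$. Treat the method's output as a further query, repeated until there are $N$ queries.

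**The final function.** Start from $m=1$, $c_1=4\ell_0$, $F=\log_+|u_1|$ and no records. Carry out Step 1 of Lemma B.3 with $j=J$ and $r=2\ell_J$. This answers $N$ queries $q^1,\dots,q^N$, and all records lie in $Z$.

By (9), Lemma B.1 with $\psi_s=\frac12$ gives values $f_s\in[\frac12,1]$. Apply Lemma B.2 with $\phi_s=f_s$, $v_s=g_s$, $C=C_{J-1}$ and $C'=6C$. The resulting $\Psi$ is $\Lambda/2$-regular. On the whole space, define

$$E(q)=\min_{u\in Q}\ \Psi(u)+\tfrac\Lambda2\|u-q\|^2 .$$

The function $\Xi=\Psi+\iota_Q+\frac\Lambda2\|\cdot\|^2$ is $\Lambda/2$-strongly convex, where $\iota_Q$ is the indicator of $Q$. So $q\mapsto\Xi^*(\Lambda q)$ is convex and $2\Lambda$-smooth. It follows that $E(q)=\frac\Lambda2\|q\|^2-\Xi^*(\Lambda q)$ is $\Lambda$-smooth.

Scaling the minimizer $u$ by $\tau\in[0,1]$ shows that $E(\tau q)\le\tau E(q)$. Since $E\ge0$, the origin is a minimizer with value $0$. Differentiating at $\tau=1$ shows that $E$ is star-convex about it.

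By (7) and $g_s\in\partial\Psi(p_s)$, the minimizer for $q^s$ is $p_s$. Consequently $\nabla E(q^s)=\Lambda(q^s-p_s)$ is the answer that was given, padded with zeros. Moreover $E(q^s)\ge f_s\ge\frac12$.

**Embedding.** The construction uses $1+\sum_{j=0}^JK^{J-j}\le2N$ coordinates. In $\mathbb R^d$ with $d\ge3N$, represent them by $u_i(x)=c_i-\langle e_i,x\rangle$, with orthonormal vectors $e_i$ chosen as follows.

When the method submits a point, choose $e_i$ for each existing coordinate that has no vector yet. Choose it orthogonal to all earlier vectors and to all submitted points, including the current one. Treat coordinates appended after the last query in the same way.

Then $u_i=c_i$ at every point submitted up to the time $e_i$ is chosen. This is exactly what the rules for queries and for appending require. Return an answer $v$ to the method as $-\sum_iv_ie_i$.

The function $f(x)=E(u(x))$ is $\Lambda$-smooth and star-convex about $x^\star=\sum_ic_ie_i$. It reproduces every answer, so the deterministic method makes the same queries on $f$. Its output has error at least $\frac12$, while

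$$\|x^\star\|^2\le16\ell_0^2+17\ell_J^2\le18\cdot17^JK^{J+4}=O_J(n^{1+4/J}).$$

Here $\Lambda$ depends only on $J$, and $N=O_J(n)$. Rescaling the argument and the values to the prescribed $L$ and $D$ completes the proof. ∎
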